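# Superadditivity of the basis-averaged information entropy: correlated states, channels, and a two-qubit exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stotland, Pomeransky, Bachmat and Cohen defined the information entropy of a quantum state by averaging the Shannon entropy of a measurement over all bases. They expected it to be superadditive on product states. We prove this and find how far it extends to correlated states. For two or more finite-dimensional subsystems, the entropy of the whole is at least the sum of the entropies of the parts, each conditioned on the best measurement of the others. The only exception is a system of exactly two qubits. There the largest violation is $\frac34+\ln3-\frac83\ln2$, attained by the uniform mixture of triplet states. We also prove that the minimum output information entropy, unlike its von Neumann counterpart, is superadditive for all finite-dimensional channels.

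---

The Shannon entropy of two classical variables obeys $H(AB)\ge H(A|B)+H(B|A)$. The whole is at least as uncertain as the two parts together, if each part is judged after the other has been observed. The von Neumann entropy lacks this property. The uniform mixture of antisymmetric states of two $N$-level systems has entropy $\ln[N(N-1)/2]$. Measuring either system in any basis leaves the other with entropy $\ln(N-1)$, so the inequality fails for every $N\ge3$. A related failure was found by Hastings [1]: with an entangled input, the output entropy of two channels can fall below the sum of their separate minima.

Stotland, Pomeransky, Bachmat and Cohen [2] argued that a different entropy is better suited to such reasoning. For a state $\rho$ in dimension $N$ their *information entropy* is

$$
S[\rho]=\overline{-\sum_a\langle a|\rho|a\rangle\ln\langle a|\rho|a\rangle}=S_0(N)+S_F[\rho],\qquad S_0(N)=\sum_{k=2}^N\frac1k, \tag{1}
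$$

where the bar is the Haar average over orthonormal bases. The excess $S_F$ is the subentropy of Jozsa, Robb and Wootters [3]. Ref. [2] proposed two laws for composite systems. One is that $S_F$ is subadditive. The other, checked there for uniform mixtures, is

$$
S[\sigma_A\otimes\sigma_B]\ge S[\sigma_A]+S[\sigma_B]. \tag{2}
$$

The first law is now well understood. It was proved for product states in [4], proved in general in [5,6], and given a sharp remainder in [7]. These results bound $S_F[\sigma_A]+S_F[\sigma_B]-S_F[\rho]$ from below. Eq. (2) asks for a bound from above, and we know of no published proof of it.

In this Letter we prove Eq. (2) and extend it to correlated states and to channels. We first state the results and then derive them. Three estimates that concern a single state, and the limit of large dimensions, are treated in the appendix.

Throughout, every subsystem has a finite dimension of at least 2. Let $\rho$ be a state of $A$ and $B$, with dimensions $N$ and $M$ and reduced states $\sigma_A$ and $\sigma_B$. One cannot simply put $\rho$ on the left of Eq. (2), because any correlated state with maximally mixed marginals would violate it. As in the classical case, one has to condition. A measurement of $B$ in an orthonormal basis gives outcome $j$ with probability $q_j$ and leaves $A$ in a state $\sigma_{A|j}$. Following the construction used for the von Neumann entropy in [8], we set

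$$
S_{A|B}=\min_{\text{bases of }B}\ \sum_j q_j\,S[\sigma_{A|j}]. \tag{3}
$$

For a product state this is $S[\sigma_A]$. With more subsystems, $S_{i|\rm rest}$ is defined by measuring all the others jointly. Our results are as follows.

**(I)** *Every state of $n\ge2$ subsystems satisfies*

$$
S[\rho]\ \ge\ \sum_{i=1}^n S_{i|\rm rest}, \tag{4}
$$

*with equality only for the maximally mixed state, provided the system does not consist of exactly two qubits.*

**(II)** *Every state of two qubits satisfies*

$$
S[\rho]\ \ge\ S_{A|B}+S_{B|A}-\epsilon,\qquad \epsilon=\tfrac34+\ln3-\tfrac83\ln2\approx2.2\times10^{-4}. \tag{5}
$$

*Equality holds if and only if $\rho=\frac13(\mathbb 1-|\psi\rangle\langle\psi|)$ with $\psi$ maximally entangled.*

**(III)** *Let $S_{\min}[\Phi]$ be the smallest information entropy of an output of the channel $\Phi$. All finite-dimensional quantum channels, including those with qubit outputs, satisfy*

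$$
S_{\min}[\Phi_1\otimes\Phi_2]\ \ge\ S_{\min}[\Phi_1]+S_{\min}[\Phi_2]. \tag{6}
$$

Eq. (2) is the case of Eq. (6) in which each channel has a constant output.

The last result measures the room for improvement. Define the deficit $D[\rho]=\ln(\text{dimension})-S[\rho]$, and the conditional deficits $J_A=\ln N-S_{A|B}$ and $J_B=\ln M-S_{B|A}$. Let $\kappa_{NM}$ be the smallest constant such that

$$
D[\rho]\le\kappa_{NM}\,(J_A+J_B) \tag{7}
$$

for all $\rho$. Thus (I) gives $\kappa_{NM}\le1$ unless $N=M=2$.

**(IV)** *With $m=\min(N,M)$,*

$$
\kappa_{22}=\frac{\ln\frac43-\frac14}{\ln\frac43-\frac14-\epsilon}=1.0058\ldots,\qquad \frac12<\kappa_{NM}\le\frac12+O(m^{-1/3}). \tag{8}
$$

The derivation compares the deficit with the purity. Recall that $S_F$ is concave and depends only on the nonzero eigenvalues [2–4]. For a uniform mixture of $k$ orthogonal states it equals $F_k=\ln k-S_0(k)$. Hence $D=F_N-S_F$ in dimension $N$. We define

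$$
u_k=k(k-1)(F_k-F_{k-1})=\frac12-\sum_{j\ge1}\frac{k^{-j}}{(j+1)(j+2)}. \tag{9}
$$

These numbers increase strictly, and $u_k<\frac12-\frac1{6k}$. We shall need

$$
u_3=0.4327\ldots,\qquad u_4=0.4521\ldots,\qquad u_6=0.4696\ldots,\qquad u_8=0.4777\ldots
$$

For a state $\sigma$ in dimension $N$ put $x[\sigma]=\|\sigma-\mathbb 1/N\|^2=\operatorname{tr}\sigma^2-1/N$, where the norm is Hilbert–Schmidt. Eq. (1) says that $D[\sigma]=\overline{(1+w)\ln(1+w)}$, where $w=N\langle\Psi|\sigma|\Psi\rangle-1$ and $\Psi$ is a uniformly random unit vector. For a qubit, $w$ is uniform between $\pm\sqrt{2x}$, so

$$
D=h(x)=\sum_{j\ge1}\frac{(2x)^j}{2j(4j^2-1)}\ \ge\ \frac x3+\frac{x^2}{15}\qquad(N=2). \tag{10}
$$

The function $h$ is increasing and convex. In the appendix we prove

$$
D\le F_N-F_k+u_k\Big(\operatorname{tr}\sigma^2-\frac1k\Big)\qquad(2\le k\le N), \tag{11}
$$

$$
D\ge\ell_N\,x,\qquad \ell_N=\frac38-\frac1{18N}\qquad(N\ge3), \tag{12}
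$$

$$
D\le x\Big[\frac25+\Big(u_4-\frac25\Big)\sqrt{12x}\Big]\qquad\Big(N=4,\ x\le\frac1{12}\Big). \tag{13}
$$

The case $k=N$ of Eq. (11) reads $D\le u_Nx$. In particular $x/3\le D\le x/2$ in every dimension.

We return to the bipartite state. From now on $D=D[\rho]$, $x=x[\rho]$, $\alpha=x[\sigma_A]$ and $\beta=x[\sigma_B]$. Let $y_A$ be the maximum of $\sum_jq_j\,x[\sigma_{A|j}]$ over bases of $B$, and define $y_B$ likewise. Eqs. (10) and (12), together with Jensen's inequality, give

$$
J_A\ge h(y_A)\quad(N=2),\qquad\quad J_A\ge\ell_Ny_A\quad(N\ge3). \tag{14}
$$

In both cases $y_A\le3J_A$. This inequality, and each one below, has a mirror image with $A$ and $B$ exchanged.

The first step disposes of large conditional deficits, using a decomposition familiar from [9]. For a basis of $A$ write $\rho=\sum_j\sqrt\rho\,(|j\rangle\langle j|\otimes\mathbb 1)\sqrt\rho$. The $j$th term has the same nonzero eigenvalues as $q_j\sigma_{B|j}$. Concavity gives $S_F[\rho]\ge\sum_jq_jS_F[\sigma_{B|j}]$, and therefore

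$$
D\le J_B+F_{NM}-F_M. \tag{15}
$$

It follows that $D<J_A+J_B$, unless

$$
J_A\le F_{NM}-F_M\le\frac{N-1}{2NM} \tag{16}
$$

and its mirror image both hold. The last bound in Eq. (16) comes from summing Eq. (9) with $u_k<\frac12$.

The second step recovers the purity of $\rho$ from two complementary measurements of $B$. It is a conditional relative of the sum rule for purity over unbiased bases [10]. Let $K=\rho-(\mathbb 1/N)\otimes\sigma_B$, and let $K_{jk}$ be its blocks in an eigenbasis of $\sigma_B$. Then

$$
x=\sum_{jk}\|K_{jk}\|^2+\frac\beta N .
$$

Measure first in that eigenbasis. The $q_j$ are now the eigenvalues of $\sigma_B$, and $K_{jj}=q_jr_j$ with $r_j=\sigma_{A|j}-\mathbb 1/N$ (put $r_j=0$ if $q_j=0$). We have $\sum_jq_j\|r_j\|^2\le y_A$. The mean $a=\sum_jq_jr_j$ satisfies $\|a\|^2=\alpha$.

Next multiply the eigenvectors by independent uniform phases, and measure in their Fourier basis. Every outcome has probability $1/M$. The deviation of each conditional state from $\mathbb 1/N$ is distributed as

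$$
r=a+\sum_{j\ne k}e^{i(\phi_k-\phi_j)}K_{jk}. \tag{17}
$$

The phase average of $\|r\|^2$ is $v_A=\alpha+\sum_{j\ne k}\|K_{jk}\|^2$. Consequently

$$
x=v_A-\alpha+\frac\beta N+\sum_jq_j^2\|r_j\|^2,\qquad \alpha\le v_A\le y_A. \tag{18}
$$

The numbers $q_j-1/M$ sum to zero and their squares sum to $\beta$, so each is at most $\sqrt{(1-1/M)\beta}$. This gives

$$
x\le\Big(1+\frac1M\Big)y_A+y_A\sqrt{\Big(1-\frac1M\Big)\beta}-\alpha+\frac\beta N. \tag{19}
$$

When the measured system is a qubit one can do better. The parallelogram law and convexity give

$$
2\sum_jq_j^2\|r_j\|^2=\alpha+\|q_1r_1-q_2r_2\|^2\le\alpha+y_A,
$$

so that

$$
x\le\tfrac32y_A-\tfrac12\alpha+\beta/N\qquad(M=2). \tag{20}
$$

Alternatively, put $d=r_1-r_2$. Substituting $r_1=a+q_2d$ and $r_2=a-q_1d$ verifies the identity

$$
\sum_jq_j^2\|r_j\|^2=(q_1^2+q_2^2)\sum_jq_j\|r_j\|^2+q_1q_2\Big(\alpha-\|a-(q_1-q_2)d\|^2\Big).
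$$

The right side is at most $(\frac12+\beta)y_A+\frac14\alpha$. Since $y_A\le1-1/N$, we obtain

$$
x\le\tfrac32y_A-\tfrac34\alpha+\beta\qquad(M=2). \tag{21}
$$

We can now prove (I) for two subsystems. The maximally mixed state gives equality. For any other state we must show $D<J_A+J_B$, and we may assume Eq. (16) and its mirror image.

Suppose first that $N,M\ge3$. Add Eq. (19) to its mirror image. The terms containing $\beta$ satisfy

$$
y_A\sqrt{\Big(1-\frac1M\Big)\beta}-\Big(1-\frac1N\Big)\beta\ \le\ \frac{1-1/M}{4(1-1/N)}\,y_A^2\ \le\ \frac{M-1}{8M^2\ell_3}\,y_A\ \le\ \frac6{77}\,y_A,
$$

where we used Eqs. (14) and (16), and $\ell_N\ge\ell_3=\frac{77}{216}$. The terms containing $\alpha$ are treated in the same way. Thus

$$
0<D\le\frac x2\le\Big(\frac13+\frac3{154}\Big)(y_A+y_B).
$$

The coefficient is $0.3528\ldots$, whereas $\ell_3=0.3564\ldots$. Hence $D<J_A+J_B$.

Suppose next that $N=2$ and $M\ge3$. Add Eq. (19) to the mirror image of Eq. (21). The terms in $\alpha$ cancel. Those in $\beta$ are $y_A\sqrt{(1-1/M)\beta}-\beta/4\le(1-1/M)y_A^2$. Therefore

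$$
0<D\le u_{2M}\,x\le\frac34u_{2M}\,y_B+\frac12u_{2M}\Big[1+\frac1M+\Big(1-\frac1M\Big)y_A\Big]y_A. \tag{22}
$$

The first term on the right is smaller than $J_B$ whenever $y_B>0$, because $\frac34u_{2M}<\frac38-\frac1{16M}<\ell_M$. It remains to show that the second is smaller than $J_A$ whenever $y_A>0$.

For $M\ge4$ we use only $J_A\le1/(4M)$, which gives $y_A\le3/(4M)$. The coefficient of $y_A$ is then less than

$$
\frac14\Big(1-\frac1{6M}\Big)\Big(1+\frac1M+\frac{3(M-1)}{4M^2}\Big)<\frac13 .
$$

Indeed, the left side is $2047/6144$ for $M=4$, and its last factor is at most $1.32$ for $M\ge5$.

For $M=3$ we have $h(y_A)\le F_6-F_3<0.077<h(2/9)$, so $y_A<2/9$. The coefficient of $y_A$ is less than $0.47\,(2+y_A)/3$. In this range that is at most $\frac13+\frac1{15}y_A$. Eqs. (10) and (14) complete the proof of (I) for $n=2$.

We turn to two qubits. The triplet mixture has $x=\frac1{12}$ and $D=F_4-F_3=u_4/12$. Every measurement outcome leaves the other qubit with eigenvalues $(\frac23,\frac13)$. For two eigenvalues one has $S_F=-(p_1^2\ln p_1-p_2^2\ln p_2)/(p_1-p_2)$ [2], so for this state

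$$
J_A=J_B=h(\tfrac1{18})=\tfrac73\ln2-\ln3-\tfrac12 .
$$

Define $g(x)=2h(2x/3)$, and let $\kappa$ be the ratio displayed in Eq. (8). The values just found satisfy

$$
\frac{u_4}{12}=g(\tfrac1{12})+\epsilon=\kappa\,g(\tfrac1{12}).
$$

Thus the triplet mixture, and its images under local unitaries, attain the constants claimed in Eqs. (5) and (8).

For an arbitrary two-qubit state, Eq. (20) and its mirror image add up to

$$
x\le\tfrac34(y_A+y_B). \tag{23}
$$

By Eq. (14) and the convexity of $h$, we get $J_A+J_B\ge g(x)$. It is therefore enough to prove

$$
D\le g(x)+\epsilon\qquad\text{and}\qquad D\le\kappa\,g(x). \tag{24}
$$

For $x>\frac1{12}$ the first bound implies the second. For $x<\frac1{12}$ the second implies the first with strict inequality.

If $x\ge\frac1{12}$, Eq. (11) with $k=3$ gives $D\le u_4/12+u_3(x-\frac1{12})$. Since $u_3<\frac49\le g'$, the first bound follows, and it is strict for $x>\frac1{12}$.

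If $0<x\le\frac1{12}$, put $\tau=\sqrt{12x}$ and $G(\tau)=g(x)/x$. By Eq. (10), $G$ is convex, $G\ge\frac49$, and $h'(\frac1{18})\le\frac13+\frac1{120}$. Hence

$$
G'(1)=2\Big[\tfrac43h'(\tfrac1{18})-G(1)\Big]\le\tfrac1{45}.
$$

Now $\kappa G(1)=u_4$ and $\kappa/45<u_4-\frac25$. The tangent at $\tau=1$ therefore gives

$$
\kappa G(\tau)\ge u_4-\big(u_4-\tfrac25\big)(1-\tau)\ge D/x,
$$

where the last step is Eq. (13). This proves Eq. (24), and with it Eq. (5) and the value of $\kappa_{22}$.

Equality in Eq. (5) requires $x=\frac1{12}$, $D=u_4x$ and $J_A+J_B=2h(\frac1{18})$. The first two conditions force $\rho=\frac13(\mathbb 1-|\psi\rangle\langle\psi|)$ for some unit vector $\psi$ (see appendix). Let $\lambda_1,\lambda_2$ be the Schmidt probabilities of $\psi$, and measure either qubit in its Schmidt basis. With probability $(2-\lambda_j)/3$ the other qubit is left with Bloch length $\lambda_j/(2-\lambda_j)$. The mean length is $\frac13$, and the deficit is strictly convex in the length. So both $J_A$ and $J_B$ exceed $h(\frac1{18})$ unless $\lambda_1=\lambda_2$. This completes (II).

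For $n\ge3$ we prove (I) by induction. Let $J_i$ be the conditional deficit of subsystem $i$ given the rest. Call the first subsystem $A$ and all the others $B$. Measure $A$ in a basis, and then measure the subsystems of $B$ other than $i$ in a basis that depends on the outcome. The combination is a single orthonormal basis measurement. Consequently

$$
\sum_jq_j\,J_i[\sigma_{B|j}]\le J_i[\rho]\qquad(i\ge2). \tag{25}
$$

Unless the system consists of three qubits, we can order the subsystems so that $B$ is not a pair of qubits. The induction hypothesis, applied to each $\sigma_{B|j}$, then gives $J_B\le\sum_{i\ge2}J_i$. The bipartite result for $A$ and $B$ finishes the step.

For three qubits, Eq. (25) and the two-qubit results give

$$
J_B\le J_2+J_3+\epsilon,\qquad J_B\le\kappa\,(J_2+J_3).
$$

If $J_1>\frac1{16}$, Eq. (15) yields $D<J_1+J_2+J_3$, because $F_8-F_4+\epsilon<0.059$. If $J_1\le\frac1{16}$, the estimate of the second term of Eq. (22) applies with $M=4$. Since $3u_8/(4\ell_4)<0.993$, we get

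$$
D\le\tfrac{2047}{2048}J_1+0.993\,\kappa\,(J_2+J_3).
$$

Both coefficients are below 1, so (I) is proved.

Consider now two channels, and let $\rho=(\Phi_1\otimes\Phi_2)(\omega)$ for an arbitrary input $\omega$. An outcome $j$ on $B$ leaves $A$ in the state $\Phi_1(\omega_j)$, where

$$
\omega_j\propto\operatorname{tr}_2\big[\omega\,\big(\mathbb 1\otimes\Phi_2^*(|j\rangle\langle j|)\big)\big]
$$

is a legitimate input. Thus $S_{A|B}\ge S_{\min}[\Phi_1]$, and likewise $S_{B|A}\ge S_{\min}[\Phi_2]$. Eq. (6) follows from (I), except when both outputs are qubits.

In that case let $R_i$ be the largest Bloch length of an output of $\Phi_i$, and put $\delta=(R_1^2+R_2^2)/4$. By Eq. (10) it suffices to show $D\le\frac23\delta$. Eq. (23) gives $x\le\frac32\delta$.

There is a second bound on $x$. For any Pauli observable $O$ along a unit direction, $\Phi_i^*(O)$ has operator norm at most $R_i$. Hence the $3\times3$ Pauli correlation matrix $T$ of $\rho$ has singular values at most $R_1R_2$. Expanding $\rho$ in Pauli matrices gives $4x\le R_1^2+R_2^2+\|T\|^2$, so $x\le\delta+3\delta^2$.

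If $\delta\le\frac19$, this yields $D\le x/2\le\frac23\delta$. If $\delta\ge\frac19$, Eq. (11) with $k=3$ yields

$$
D\le\frac{u_4-u_3}{12}+\frac32u_3\,\delta<0.0017+0.65\,\delta<\frac23\delta .
$$

This proves (III).

Entangled inputs do matter in Eq. (6). Hayden and Winter [11] constructed pairs of channels with output dimension $N$ whose separate outputs all have purity $O(1/N)$, while some joint output has purity at least a constant times $1/N$. Since $x/3\le D\le x/2$, the deficit is then $O(N^{-2})$ for all product inputs, but at least of order $N^{-1}$ for an entangled one. So Eq. (6) cannot be obtained by reducing to product inputs and applying Eq. (2).

**Summary:** The information entropy is superadditive on product states, as expected in [2]. Its minimum at the output of a channel is superadditive even when the inputs are entangled. If conditioning is defined by the best measurement, it obeys the classical inequality (4) in every finite composite system except a pair of qubits, where the triplet mixture gives the largest violation. When both dimensions are large, the bipartite bound on the deficit can be improved by a factor that tends to exactly two. We have not determined whether (I) remains true when the minimum in Eq. (3) is replaced by the Haar average.

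**Appendix:** We use the integral representation of Jozsa and Mitchison [12], in the form given in Lemma 3 of [6]. For any state with eigenvalues $p_1,\dots,p_N$,

$$
S_F=\int_0^\infty\Big[\frac1{1+t}-\frac1{P(t)}\Big]\frac{dt}{t^2},\qquad P(t)=\prod_{i=1}^N(1+tp_i). \tag{26}
$$

To obtain Eq. (11), we first show that there is a probability vector $(\pi_j)$ with

$$
P(t)=\sum_{j=1}^N\pi_j\,(1+t/j)^j. \tag{27}
$$

This is a classical fact about elementary symmetric polynomials [13], and we recall its proof. By separation, it suffices to show that any linear functional of the coefficients of $P$ attains its maximum at a uniform mixture. Choose a maximizing spectrum with the smallest support, and suppose that two nonzero eigenvalues $p_1,p_2$ differ. With $p_1+p_2$ and the other eigenvalues fixed, the functional is affine in $p_1p_2$. If the slope is positive, equalizing the pair increases the functional. Otherwise, merging the pair does not decrease it and shrinks the support. Both are contradictions.

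The coefficient of $t^2$ in Eq. (27) gives $\operatorname{tr}\sigma^2=\sum_j\pi_j/j$. Convexity of $1/P$ in Eq. (26) gives $S_F\ge\sum_j\pi_jF_j$. Since the $u_k$ increase, summing Eq. (9) gives $F_j\ge F_k-u_k(1/j-1/k)$ for all $j$. This is strict unless $j=k-1$ or $j=k$. Averaging over $j$ proves Eq. (11).

For $N=k=4$, equality requires $\pi_1=\pi_2=0$. If also $\operatorname{tr}\sigma^2=\frac13$, then $\pi_3=1$ and the spectrum is $(\frac13,\frac13,\frac13,0)$. This is the equality case used for (II).

For Eqs. (12) and (13) we locate the extremal spectra at fixed purity. The maximizer of $S_F$ is known [12,14], and the same variation treats the minimizer that we need. Vary three eigenvalues, keeping their sum and their sum of squares fixed. They are the roots of a cubic in which only the constant term changes. By Eq. (26), $S_F$ increases strictly with their product. The product can be increased unless the two smaller roots coincide. If all three are positive, it can be decreased unless the two larger roots coincide.

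It follows that at fixed $x$ the deficit is smallest for

$$
\sigma_\theta=(1-\theta)\frac{\mathbb 1}N+\theta\,|1\rangle\langle1|,\qquad x=\frac{N-1}{N}\,\theta^2,
$$

with $0\le\theta\le1$. If $N=4$ and $x<\frac1{12}$, no eigenvalue can vanish, so the deficit is largest for $\sigma_\theta$ with $-\frac13<\theta\le0$. Along this family

$$
D(\theta)=\overline{(1+\theta Z)\ln(1+\theta Z)},\qquad Z=N|\Psi_1|^2-1,\qquad\overline Z=0 .
$$

We treat $\theta\ge0$ first. Put $\nu=N-1$. The variable $s=|\Psi_1|^2$ has density $\nu(1-s)^{\nu-1}$. Hence $V=(1-s)^\nu$ is uniform on $[0,1]$, and direct integration gives

$$
\overline{ZV^b}=-\frac{b\nu}{(b+1)(b\nu+\nu+1)}\qquad(b\ge0).
$$

We use the test variable $Y=\frac35-V^{2/3}$. It has $\overline Y=0$ and $\overline{Y^2}=\frac{12}{175}$, and

$$
c_1=\overline{ZY}=\frac{6\nu}{5(5\nu+3)},\qquad c_2=\overline{ZY^2}=\frac{44\nu-24}{35(7\nu+3)}\,c_1 .
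$$

For $0\le\theta<1$ we have $D''(\theta)=\overline{Z^2/(1+\theta Z)}$ and $c_1=\overline{Z(Y-\theta c_1)}$. The Cauchy–Schwarz inequality gives

$$
c_1^2\le D''\;\overline{(1+\theta Z)(Y-\theta c_1)^2}
=D''\Big(\frac{12}{175}+\theta c_2-\theta^2c_1^2\Big)
\le D''\Big(\frac{12}{175}+\frac{c_2^2}{4c_1^2}\Big).
$$

Integrating twice from $D(0)=D'(0)=0$, we find

$$
D\ge\frac{441\,\nu(\nu+1)(7\nu+3)^2}{50\,(5\nu+3)^2(46\nu^2+30\nu+9)}\;x .
$$

This coefficient is at least $\ell_N=(27\nu+23)/[72(\nu+1)]$ precisely when

$$
1674\nu^5+123640\nu^4\ \ge\ 9183\nu^3+296865\nu^2+222291\nu+46575 .
$$

At $\nu=2$ the two sides are $2031808$ and $1752081$. After division by $\nu^4$, the left side increases with $\nu$ and the right side decreases. This proves Eq. (12).

For Eq. (13) take $N=4$ and $\theta=-\tau/3$, where $\tau=\sqrt{12x}\le1$. Since $-1\le Z\le3$, the series

$$
D=\sum_{k\ge2}\frac{(\tau/3)^k\,\overline{Z^k}}{k(k-1)}
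$$

converges absolutely. All its coefficients are nonnegative. For even $k$ this is clear. For odd $k$, the odd function $Z^k-Z$ is nonnegative on $[-1,0]$ and on $[1,3]$. The density of $Z$ is decreasing, so $[-1,0]$ outweighs $[0,1]$, and $\overline{Z^k}=\overline{Z^k-Z}\ge0$.

Thus $D/x$ is convex in $\tau$. It equals $\frac25$ at $\tau=0$, because $\overline{Z^2}=\frac35$, and it equals $u_4$ at $\tau=1$. The chord gives Eq. (13) for $x<\frac1{12}$. The endpoint is covered by Eq. (11).

It remains to prove the general bounds in Eq. (8). A pure state has $D=F_{NM}$, $J_A=F_N$ and $J_B=F_M$. Since $F_k$ increases, $\kappa_{NM}>\frac12$.

For the upper bound we use $(1+w)\ln(1+w)\ge w+\frac12w^2-\frac16w^3$, which holds because the fourth derivative is positive. For a state $\sigma=\mathbb 1/N+r$ the Haar moments are

$$
\overline{w^2}=\frac{N}{N+1}\|r\|^2,\qquad \overline{w^3}=\frac{2N^2\operatorname{tr}r^3}{(N+1)(N+2)}\le2\|r\|^3 .
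$$

Hence

$$
D[\sigma]\ge\frac{N}{2(N+1)}\|r\|^2-\frac13\|r\|^3. \tag{28}
$$

We apply this to the random matrix $r$ of Eq. (17). Multiplying each phase factor by an independent random sign does not change its distribution. At fixed phases, $r$ is a polynomial of degree two in the signs, with mean square norm at most $2v_A$. Bonami's inequality [15] states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for a real polynomial $f$ of degree at most two in independent uniform signs. Applying it to each real coordinate of $r$, and using Cauchy–Schwarz, gives $\mathbb E\|r\|^4\le324\,v_A^2$ and then $\mathbb E\|r\|^3\le18\,v_A^{3/2}$. By Eq. (28),

$$
J_A\ge\frac{N}{2(N+1)}\,v_A-6\,v_A^{3/2}.
$$

Put $J=J_A+J_B$. Since $v_A\le3J_A$ and $v_B\le3J_B$, we obtain $v_A+v_B\le2J+O(J/m+J^{3/2})$, with absolute constants. The last sum in Eq. (18) is at most $(1/M+\sqrt\beta)\,y_A$. This is also $O(J/m+J^{3/2})$, because $\beta\le3J_B$. Adding Eq. (18) to its mirror image, and dropping the nonpositive terms in $\alpha$ and $\beta$, gives

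$$
D\le\frac x2\le\frac J2+O\Big(\frac Jm+J^{3/2}\Big).
$$

On the other hand, the average of Eq. (15) and its mirror image gives $D\le J/2+1/(2m)$. Using the first bound for $J\le m^{-2/3}$ and the second otherwise completes the proof of (IV).
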